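# The Optimal Ratio for Instance-Optimal Private Density Estimation on Finite Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A density estimator is instance-optimal if, on every distribution, it competes with an estimator that knows the density to within a factor of two. Feldman, McMillan, Sivakumar and Talwar gave a differentially private estimator of this kind for the 1-Wasserstein distance on any metric space with $N$ points. Their competitive ratio is $(\log N\cdot\log n)^{O(1)}$, and their competitor receives only $n/\mathrm{polylog}\,n$ of the $n$ samples.

We give a polynomial-time private estimator with ratio $O(\log N)$ against a competitor that receives all $n$ samples. For the $p$-Wasserstein distance we obtain the ratio $O(p+\log N)$, with no bound on the running time. We prove matching lower bounds: in the worst case over spaces and feasible sample sizes, the optimal ratio is $\Theta(p+\log N)$ for every $\varepsilon\le 1$ and $1\le p\le N$.

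## 1 Introduction

Many sensitive datasets consist of points in a metric space, such as locations, strings or feature vectors. We study how to estimate the underlying distribution under differential privacy (DP). The error is measured in Wasserstein distance, which charges misplaced mass according to how far it must travel.

Worst-case rates for this task are set by distributions that fill the whole space [BSV22, HVZ23], so they say little about clustered or sparse data. Feldman, McMillan, Sivakumar and Talwar [FMST24] proposed a benchmark that depends on the distribution $P$. Let
$$\mathcal N(P)=\{Q:\ P/2\le Q\le 2P\},\qquad 
\mathcal R_n(P)=\min_{\mathcal A'\ \varepsilon\text{-DP}}\ \sup_{Q\in\mathcal N(P)}\ \mathbb E_{\mathbf x\sim Q^n}\,W_p(\mathcal A'(\mathbf x),Q).\tag{1}$$
The competitor $\mathcal A'$ may be designed for $P$. The goal is a single algorithm whose error is close to $\mathcal R_n(P)$ for every $P$.

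For $p=1$, Theorem 1.3 of [FMST24] gives a polynomial-time $\varepsilon$-DP algorithm on any $N$-point space whose error is, with probability $3/4$, at most
$$(\log N\cdot\log n)^{O(1)}\cdot\mathcal R_{n'}(P),\qquad n'\approx n/\mathrm{polylog}\,n .$$
That paper asks whether the polylogarithmic factors and the loss of samples can be removed. We show that the loss of samples and all factors of $\log n$ can be removed, and that exactly one factor of $\log N$ must stay.

### 1.1 Our Results

An algorithm has *ratio* $\alpha$ on a space if, for every $P$, its error on $n$ samples from $P$ is at most $\alpha\mathcal R_n(P)$ with probability at least $3/4$. We allow $\varepsilon\in(0,\infty]$, and $C$ denotes an absolute constant.

**Theorem 1.1 (Finite metric result).** *Let $p=1$. There is a polynomial-time $\min\{\varepsilon,1\}$-DP algorithm that has ratio $C\ln N$ on every $N$-point metric space, whenever $\min\{\varepsilon,1\}\,n\ge C\ln N$.*

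There is no additive error, and the ratio does not depend on $n$, $\varepsilon$ or the aspect ratio of the space. For example, it is $O(d)$ for any metric on $\{0,1\}^d$. The case $\varepsilon=\infty$ shows that a $1$-DP algorithm competes with non-private ones.

For $\varepsilon\le1$ the condition on $n$ is necessary up to the constant. Point masses have benchmark zero, so an algorithm with finite ratio must recover each of them exactly. Group privacy then forces $\varepsilon n\ge\ln(3N/4)$.

Our proof does not use tree embeddings, and this lets us treat every Wasserstein order.

**Theorem 1.2 (Higher orders).** *For every $p\in[1,\infty)$, under the same condition on $n$, there is an $\varepsilon$-DP algorithm with ratio $C(p+\ln N)$ on every $N$-point metric space.*

Neither term can be improved.

**Theorem 1.3 (Informal lower bounds; see Theorem 7.1).** *Let $\varepsilon\le1$. There are $N$-point spaces on which every $\varepsilon$-DP algorithm has ratio*

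1. *$\Omega(\log N)$, for every $p$, when $\varepsilon n$ is any fixed multiple of $\log N$;*
2. *$\Omega(\min\{p,N\})$, for every $n$;*
3. *$\Omega(\min\{\log N,\sqrt{(\log N)/\varepsilon}\})$, for $p=1$ and every $n\ge(\ln N)/\varepsilon$.*

So the best ratio valid for all feasible $n$ is $\Theta(p+\log N)$ when $p\le N$. In the first two bounds the competitor ignores its data, so they persist however few samples it is given. By the third bound, Theorem 1.1 is tight at each individual $n$ when $\varepsilon\le1/\ln N$.

Two questions remain open. For $p=1$, constant $\varepsilon$ and very large $n$, our bounds only place the ratio between $\sqrt{\log N}$ and $\log N$. We also have no efficient algorithm for $p>1$. We do not treat the two-point benchmark that [FMST24] use on the real line, or $(\varepsilon,\delta)$-DP competitors with small $\varepsilon$.

### 1.2 Techniques

#### 1.2.1 Reduction to heavy clusters

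**Upper bounds.** We privately select well-separated balls, each of mass at least about $(\log N)/(\varepsilon n)$, and move every sample to the nearest center. The cluster masses can then be learned to within a constant factor. At that point we know as much as the competitor does about the clustered distribution, and we can run the competitor itself.

**Lower bounds.** We must show that the clustering costs $O(p+\log N)\,\mathcal R_n(P)$. One logarithm comes from the padding of random partitions, and another from the mass a ball needs in order to be found privately. We charge them to different points, so they add rather than multiply.

#### 1.2.2 Polynomial time

**Upper bounds.** For $p=1$ we replace the competitor by Laplace noise on a tree over the centers. Both the tree and the privacy budget of each node are read off a majorizing measure, which we find by convex programming.

**Lower bounds.** An argument at a single scale can miss the error of this mechanism by $\log^2N$. We instead form a measure from the competitor's own transport costs. If this measure were small on many nested balls, the competitor's output would locate a small planted mass more precisely than privacy allows.

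#### 1.2.3 Limits of adaptation

On an expander, every distribution within a factor of two of uniform is at distance $O(1)$ from uniform. We build an $N$-point graph containing $N^{2K}$ expanders at mutual Wasserstein distance $\Omega((\log N)/K)$. A private algorithm cannot tell which of them produced its data.

## 2 Preliminaries

Throughout, $(\mathcal X,d)$ has $N\ge2$ points, and $B(x,r)$ and $B^\circ(x,r)$ are the closed and open balls. We set
$$\varepsilon_0=\min\{\varepsilon,1\},\qquad m=\varepsilon_0n,\qquad R=\mathcal R_n(P).$$
The symbol $\lesssim$ hides absolute constants only. We write $\mu(f)=\int f\,d\mu$. The norm $\|f\|_p$ is that of $L_p(P)$, and $p'$ is the exponent conjugate to $p$. Running times are polynomial in $n$, $N$ and the bit length of the distances, with exact sampling of noise.

**Wasserstein distance.** $W_p(Q,Q')$ is the minimum of $(\mathbb E\,d(x,y)^p)^{1/p}$ over couplings of $Q$ and $Q'$. For a signed measure $z$ of total mass zero, let $\|z\|$ be the maximum of $z(f)$ over $1$-Lipschitz $f$. Kantorovich–Rubinstein duality gives $W_1(Q,Q')=\|Q-Q'\|$.

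**Divergences.** For laws $\mathbb P,\mathbb Q$, an event $E$ and a bounded function $f$, we use the Bretagnolle–Huber and Donsker–Varadhan inequalities:
$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb Q\|\mathbb P)},\tag{2}$$
$$\mathbb E_{\mathbb Q}f\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^f.\tag{3}$$

### 2.1 Differential Privacy

An algorithm is $\varepsilon$-DP [DMNS06] if replacing one record changes the probability of each output event by a factor of at most $e^\varepsilon$. Privacy is preserved by post-processing and by independent randomization of each record. It is also preserved when $\varepsilon$-DP algorithms are run adaptively on disjoint blocks of records.

## 3 On Instance Optimality

We need four properties of the benchmark, all proved in Appendix A. The minimum in (1) is attained, because the $\varepsilon$-DP kernels from a finite set to a simplex form a weakly compact set.

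The first lemma limits how well nearby distributions can be distinguished. Part (a) is a form of a lemma of Karwa and Vadhan [KV18].

**Lemma 3.1.** *Let $\mathbb P_Q$ be the output law of an $\varepsilon$-DP algorithm on $n$ samples from $Q$, and let $\mathrm{TV}(Q,Q')\le\tau$.*

*(a) If $\varepsilon\le1$, then $\mathbb P_Q\le e^{2\varepsilon n\tau}\,\mathbb P_{Q'}$.*

*(b) If $Q,Q'\in\mathcal N(P)$, then $\mathrm{KL}(\mathbb P_Q\|\mathbb P_{Q'})\le3m\tau$.*

The next two allow us to split the sample and to cluster it.

**Lemma 3.2.** *If $n'\ge n/4$, then $\mathcal R_{n'}(P)\le128\,\mathcal R_n(P)$.*

**Lemma 3.3.** *Let $\pi:\mathcal X\to\mathcal X$, let $\pi P$ be the image of $P$, and let $\mathrm{cost}(\pi)=\|d(\cdot,\pi(\cdot))\|_p$. Then $\mathcal R_n(\pi P)\le\mathcal R_n(P)+2\,\mathrm{cost}(\pi)$.*

The last is a version of private Assouad's method [ASZ21] suited to transport distances.

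**Lemma 3.4.** *Let $F_1,\dots,F_k\ge0$ be functions with pairwise disjoint supports, each of $P$-mass at most $1/4$. Suppose that $b\ge0$ satisfies*
$$|F_i(x)-F_i(y)|\le d(x,y)\max\{b(x),b(y)\}\quad\text{for all }i,x,y.$$
*Let $\nu_i\le P$ be a measure of mass at most $1/m$ on the support of $F_i$. Then $\sum_i\nu_i(F_i)\lesssim\|b\|_{p'}R$.*

## 4 Additional Related Work

**Instance optimality under privacy.** The benchmark (1) comes from [FMST24], which is the closest work. We know of no later improvement of its finite metric theorem. Other local benchmarks have been studied for one-parameter families [MSU22] and for estimation in KL divergence [YFT25].

**Estimation in Wasserstein distance.** Worst-case private rates appear in [BSV22, HVZ23], and the latter tunes the noise to the levels of a hierarchy. He [He26] and Zare Moayedi et al. [ZAYA26] adapt to the intrinsic dimension of a dataset in the cube. Their guarantees are rates over dimension classes and make no comparison with (1). Without privacy, Boedihardjo [Boe25] compares the error of the empirical measure with quantization errors.

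**Private clustering.** Our first stage is the greedy rule of Mettu and Plaxton [MP00], which was brought to private clustering in [DHS24]. We make it private by the method of Ghazi et al. [GKK+24], which combines one-sided privacy with subsampling. We claim no novelty for this stage. The random partition in Section 5.1 adapts the exponential shifts of [MPX13].

**Counting on trees.** Decoding a planted leaf from the evidence along its path is due to Ghazi et al. [GKK+23]. Related decoders give tight bounds for continual counting [BDL26, HL26]. Randomizing the input so that the error behaves like additive noise goes back at least to [BDKT12]. Section 6.1 develops these ideas for an average error on a space with no given tree. Majorizing measures and their minimax duality are due to Fernique; see [Tal21].

## 5 Distribution Estimation on Finite Metric Spaces

### 5.1 The Target Estimation Rate

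Let $\rho_t(x)=\min\{r:P(B(x,r))\ge t\}$. This function is $1$-Lipschitz, and $P(B^\circ(x,\rho_t(x)))<t$.

**Theorem 5.1.** *If $1/m\le t\le1/4$, then $\|\rho_t\|_p\lesssim(p+\ln N+mt)R$.*

We first treat the smallest value of $t$.

**Lemma 5.2.** *If $m\ge4$, then $\|\rho_{1/m}\|_p\lesssim(p+\ln N)R$.*

*Proof.* Write $\rho=\rho_{1/m}$ and $\lambda=p+2\ln(10N)$. For each $c$ with $\rho(c)>0$, draw an independent exponential variable $\xi_c$ of mean $1/\lambda$. Define
$$u_c=\xi_c\rho(c)-d(\cdot,c),\qquad \phi_c=\Big(u_c-\max\{0,\max_{c'\ne c}u_{c'}\}\Big)_+,\qquad F_c=\min\{\phi_c,\rho/\lambda\}\,\rho^{p-1},$$
with $\rho^0=1$. The functions $\phi_c$ are $2$-Lipschitz and have disjoint supports. If $\rho(y)\le\rho(x)$, then
$$|F_c(x)-F_c(y)|\le2d(x,y)\rho(x)^{p-1}+\frac{\rho(x)^p-\rho(y)^p}{\lambda}\le3d(x,y)\rho(x)^{p-1}.$$
So we may take $b=3\rho^{p-1}$, and $\|b\|_{p'}=3\|\rho\|_p^{p-1}$.

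Let $E$ be the event that every $\xi_c\le1/2$. It has probability at least $0.9$. On $E$, the support of $F_c$ lies in $B^\circ(c,\rho(c)/2)$, so its mass is below $1/m$.

Fix $x$ with $\rho(x)>0$. Since $u_x(x)>0$, almost surely exactly one $c$ has $\phi_c(x)>0$. Conditioning on the other variables and using memorylessness gives
$$\Pr[\phi_c(x)\ge\rho(c)/\lambda]=e^{-1}\Pr[\phi_c(x)>0].$$
On $E$, the winning $c$ satisfies $\rho(c)\ge\frac23\rho(x)$. Hence, with probability at least $e^{-1}-0.1>1/4$, the event $E$ holds and $\sum_cF_c(x)\ge2\rho(x)^p/(3\lambda)$.

It follows that some outcome in $E$ has $\sum_cP(F_c)\ge\|\rho\|_p^p/(6\lambda)$. Apply Lemma 3.4, with $\nu_c$ the restriction of $P$ to the support of $F_c$. ∎

*Proof of Theorem 5.1.* Let $A=\{x:\rho_t(x)>4\rho_{1/m}(x)\}$. Lemma 5.2 bounds the contribution of the points outside $A$.

Scan $A$ in decreasing order of $\rho_t$. Select a point $x_i$, with $t_i=\rho_t(x_i)$, whenever it lies in no earlier ball $B^\circ(x_j,t_j)$. Each $x\in A$ then lies in a ball $B^\circ(x_i,t_i)$ with $\rho_t(x)\le t_i$. These balls have mass below $t$, so
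$$\|\rho_t\mathbf 1_A\|_p^p\le V:=t\sum_it_i^p .$$

The balls $B^\circ(x_i,t_i/2)$ are disjoint. Let $F_i=t_i^{p-1}(t_i/2-d(\cdot,x_i))_+$. Let $b=t_i^{p-1}$ on the support of $F_i$, and $b=0$ off all the supports. Then $\|b\|_{p'}\le V^{1/p'}$.

Since $x_i\in A$, there is a measure $\nu_i\le P$ of mass $1/m$ on $B(x_i,t_i/4)$. Thus $\sum_i\nu_i(F_i)\ge V/(4mt)$, and Lemma 3.4 gives $V^{1/p}\lesssim mtR$. ∎

### 5.2 An $\varepsilon$-DP Distribution Estimation Algorithm

Fix $\beta\in(0,1/10]$ and a large absolute constant $C_1$. For the rest of Sections 5 and 6, set
$$T=C_1\ln(N/\beta),\qquad\kappa=T/m,\qquad n_0=\lfloor n/3\rfloor\ge n/4,$$
and assume $m\ge96T$. We use three disjoint blocks of $n_0$ records.

**Theorem 5.3.** *There is an $\varepsilon$-DP algorithm such that, for every $P$, there is an event of probability at least $1-\beta$ conditioned on which its expected $W_p$ error is $\lesssim(p+T)R$.*

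Theorem 1.2 follows by taking $\beta=1/10$ and applying Markov's inequality. The algorithm starts with the following routine.

> **Algorithm 1: FindCenters** (run on the first block)
> 1. Keep each record independently with probability $\gamma=\varepsilon_0/3$.
> 2. List the pairs $(y,s)$ with $y\in\mathcal X$ and $s\in\{d(y,x):x\in\mathcal X\}$, in a fixed order of nondecreasing $s$.
> 3. Mark each pair independently with probability $\min\{1,2^{c(y,s)-T}\}$, where $c(y,s)$ counts the kept records in $B(y,s)$.
> 4. Scan the list. Skip $(y,s)$ if an accepted center lies within distance $4s$ of $y$. Otherwise accept it if it is marked.
> 5. Return the set $Y$ of accepted centers and their balls $B_y=B(y,s_y)$.

**Lemma 5.4.** *Algorithm 1 is $\varepsilon_0$-DP. With probability at least $1-\beta/2$ its output satisfies:*

- *(C1) $d(y,y')>4\max\{s_y,s_{y'}\}$ for distinct $y,y'\in Y$;*
- *(C2) $P(B_y)\ge\kappa$ for all $y\in Y$;*
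- *(C3) $d(x,Y)\le4\rho_{24\kappa}(x)$ for all $x\in\mathcal X$.*

*Proof.* Property (C1) always holds, so the accepted balls are disjoint.

For privacy, fix an output. It determines which pairs were skipped. Given the kept records, its probability is a product of marking probabilities over the accepted pairs and non-marking probabilities over the other unskipped pairs. One additional kept record cannot increase a factor of the second kind. It changes at most one factor of the first kind, and at most doubles it.

Let $a$ be the probability of the output when a given record is absent. When that record is present, whatever its value, the probability lies in $[(1-\gamma)a,(1+\gamma)a]$. Privacy follows from $(1+\gamma)/(1-\gamma)\le e^{\varepsilon_0}$.

For accuracy, the count in a ball $B$ is binomial with mean between $mP(B)/12$ and $mP(B)/9$. If $P(B)\ge24\kappa$, a Chernoff bound shows that $B$ is unmarked with probability at most $e^{-T/4}$. If $P(B)<\kappa$, it is marked with probability at most $2^{-T}e^{T/9}\le e^{-T/4}$. A union bound over the $N^2$ pairs excludes both failures with probability $1-\beta/2$.

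Then (C2) holds. Each pair $(x,\rho_{24\kappa}(x))$ is marked, so it is accepted or skipped, which gives (C3). ∎

If $Y$ is empty, our algorithms output a fixed distribution. Otherwise let $\pi$ map each point to a nearest center, and let $S=\pi P$. By (C1) and (C2), $S(y)\ge\kappa$ for all $y\in Y$. By (C3), Theorem 5.1 and Lemma 3.3,
$$W_p(P,S)\le\mathrm{cost}(\pi)\lesssim(p+T)R,\qquad\mathcal R_n(S)\lesssim(p+T)R.\tag{4}$$

*Proof of Theorem 5.3.* Apply $\pi$ to the second and third blocks. Add Laplace noise of scale $2/(\varepsilon_0n_0)$ to the frequencies of the second block, and normalize to obtain a distribution $\tilde S$ on $Y$. If some noisy frequency is not positive, take $\tilde S$ uniform.

Since $S(y)\ge T/m$, Chernoff and Laplace tail bounds put all noisy frequencies within a factor $1\pm0.1$ of the true masses, except with probability $Ne^{-\Omega(T)}\le\beta/2$. In that case the set
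$$\mathcal K=\{Q:\ \tilde S/\sqrt2\le Q\le\sqrt2\,\tilde S\}$$
satisfies $S\in\mathcal K\subseteq\mathcal N(S)$.

On the third block, run an $\varepsilon$-DP algorithm that minimizes the worst expected error over $\mathcal K$. By Lemma 3.2, its expected distance from $S$ is at most $\mathcal R_{n_0}(S)\le128\mathcal R_n(S)$. Now apply (4). Privacy holds because the blocks are disjoint. ∎

## 6 Polynomial-Time Estimation in the 1-Wasserstein Distance

In this section $p=1$. The following statement implies Theorem 1.1, again by Markov's inequality.

**Theorem 6.1.** *There is a polynomial-time $\varepsilon_0$-DP algorithm that begins with Algorithm 1 and, conditioned on (C1)–(C3), has expected error $\lesssim TR$.*

Fix an output satisfying (C1)–(C3), and let $k=|Y|$. If $k=1$, we output $S$ and use (4). So assume $k\ge2$. Apart from the sets $B_y$, all balls in this section are taken inside $Y$.

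Let $D$ be the diameter of $Y$, let $r_j=8^{-j}D$, and let $U$ be uniform on $Y$. Call a probability measure $\nu$ on $Y$ *admissible* if $\nu\ge U/3$. Define
$$h_j(x)=\nu(B(x,r_j)),\qquad g_j(x)=\sqrt{r_j/h_j(x)},\qquad\Phi_\nu=\sum_{j\ge0}g_j,\qquad\Gamma=\min_{\nu\text{ admissible}}\max_{x\in Y}\Phi_\nu(x).$$
The series converges because $g_j\le\sqrt{3kr_j}$. Our estimator will add noise of total cost $O(\Gamma^2/m)$ to an empirical distribution. We first compare both sources of error with the benchmark.

### 6.1 Lower Bounds on the Target Rate

#### 6.1.1 The Privacy Term

**Theorem 6.2.** *We have $D\lesssim mR$ and $\Gamma^2\lesssim TmR$.*

The next lemma extracts what we need from the optimal competitor.

**Lemma 6.3.** *There are a random signed measure $Z$ on $Y$ and a measure $\mu$ with $\mu(Y)\le8R$ such that the following hold for all $\psi:Y\to\mathbb R$ and $y\in Y$.*

*(a) $\mathbb E|Z(\psi)|\le\mathrm{Lip}(\psi)\,\mu(\{\psi\ne0\})$.*

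*(b) For $0<\tau\le\kappa/4$ there is a random $Z_{y,\tau}$, whose law is at most twice the law of $Z$, such that*
$$\mathrm{KL}\big(Z_{y,\tau}+\tau(\delta_y-U)\,\big\|\,Z\big)\le\ln2+3m\tau .$$

*(c) $\mathbb E|Z(\psi)|\gtrsim|\psi(y)-U(\psi)|/m$.*

*Proof.* For $\theta\in[0,\kappa/2]^Y$ put
$$z_\theta=\sum_y\theta_y(\delta_y-U),\qquad Q_\theta=P+\sum_yz_\theta(\{y\})\,P(\cdot\mid B_y).$$
By (C2), $Q_\theta\in\mathcal N(P)$. If $f$ is $1$-Lipschitz on $Y$, then by (C1) the function equal to $f(y)$ on $B_y$ is $2$-Lipschitz. It extends to $\mathcal X$ with the same constant. Hence $\|z_\theta-z_{\theta'}\|\le2W_1(Q_\theta,Q_{\theta'})$.

Draw $\theta$ uniformly and run the optimal competitor on $n$ samples from $Q_\theta$. Let $Q_{\hat\theta}$ be a member of the family nearest to its output. Then $Z=z_{\hat\theta}-z_\theta$ satisfies $\mathbb E\|Z\|\le4R$.

(a) Let $\Pi$ be an optimal transport plan between the positive and negative parts of $Z$. Set $\mu=\mathbb E\int d(x,x')(\delta_x+\delta_{x'})\,d\Pi$, which has mass $2\mathbb E\|Z\|$. Only pairs with an endpoint in $\{\psi\ne0\}$ contribute to $Z(\psi)=\int(\psi(x)-\psi(x'))\,d\Pi$, and (a) follows.

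(b) Let $Z_{y,\tau}$ be $Z$ conditioned on $\theta_y\ge\tau$, an event of probability at least $1/2$. Under this conditioning, $\theta'=\theta-\tau e_y$ has density at most $2$ with respect to the uniform law. Moreover
$$Z+\tau(\delta_y-U)=z_{\hat\theta}-z_{\theta'}\qquad\text{and}\qquad\mathrm{TV}(Q_\theta,Q_{\theta'})\le\tau.$$
By the chain rule and Lemma 3.1(b), the conditional law of $(\theta',\hat\theta)$ has divergence at most $\ln2+3m\tau$ from the original law of $(\theta,\hat\theta)$. Data processing gives (b).

(c) Take $\tau=1/m$ and $\Delta=\tau|\psi(y)-U(\psi)|$. Let $E=\{z:|z(\psi)|\ge\Delta/2\}$. If $Z_{y,\tau}\notin E$, then its shift by $\tau(\delta_y-U)$ is in $E$. So the shifted variable misses $E$ with probability at most $2\Pr[Z\in E]$. Inequality (2) gives $3\Pr[Z\in E]\ge e^{-4}/2$. ∎

Let $\psi$ be the distance to an endpoint of a diameter of $Y$. Some $y$ has $|\psi(y)-U(\psi)|\ge D/2$. Parts (a) and (c) give $D\lesssim m\mu(Y)\le8mR$, which is the first claim of Theorem 6.2.

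The function $\Phi_\nu(x)$ is continuous and convex in $\nu$. By the minimax theorem there is a probability measure $\nu_0$ with $\Gamma\le\nu_0(\Phi_\nu)$ for every admissible $\nu$. For the rest of Section 6.1.1, fix
$$\nu=\tfrac13\big(\nu_0+U+\mu/\mu(Y)\big),\qquad\text{so that}\qquad\Gamma\le3\nu(\Phi_\nu)\quad\text{and}\quad\mu\le24R\,\nu.\tag{5}$$

Let $\psi_{j,x}=\min\{1,(2-4d(\cdot,x)/r_j)_+\}$. This function equals $1$ on $B(x,r_j/4)$ and vanishes outside $B^\circ(x,r_j/2)$. By Lemma 6.3(a),
$$\mathbb E|Z(\psi_{j,x})|\le96R/g_j(x)^2.\tag{6}$$
If $h_j(x)\le1/12$, then $U(\psi_{j,x})\le1/4$. Lemma 6.3(c) and (6) then give
$$g_j(x)^2\lesssim mR.\tag{7}$$

Call $(j,x)$ *regular* if $h_j(x)\le32h_{j+1}(x)$. For $a>0$ define
$$A_j(a)=\{x:\ (j,x)\text{ is regular},\ h_j(x)\le\tfrac1{12},\ a\le g_j(x)^2<2a\}.$$
Set $C_2=12288$ and $a_0=4C_2R/\kappa=4C_2mR/T$.

**Lemma 6.4.** *For $a\ge a_0$, we have $\sum_j\nu(A_j(a))\lesssim1+mR/a$.*

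*Proof.* Only finitely many of the sets $A_j(a)$ are nonempty. It suffices to bound the sum over $j$ in one residue class modulo $4$.

*Step 1: a forest of sets.* For each such $j$, choose a maximal subset of $A_j(a)$ with pairwise distances greater than $r_j$. Call its elements the *nodes of level $j$*, and treat nodes of different levels as distinct. Write $\psi_v=\psi_{j,v}$ for a node $v$ of level $j$.

Working from the finest level upward, let $C_v$ be the union of $B(v,r_{j+1})$ and all sets $C_w$ of finer levels that meet this ball. By induction $C_v\subseteq B(v,r_j/4)$, because the finer sets have diameter at most $r_{j+1}/2$. So sets of the same level are disjoint.

A finer set that meets $C_v$ either meets $B(v,r_{j+1})$ or, by induction, is contained in a finer set that does. In both cases it lies in $C_v$. The sets therefore form a forest under inclusion.

Regularity gives
$$\frac{r_j}{64a}\le\frac{h_j(v)}{32}\le\nu(C_v)\le\frac{r_j}{a}.\tag{8}$$
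The balls $B(v,r_j)$ cover $A_j(a)$. So the sum to be bounded is at most $32H$, where $H=\sum_v\nu(C_v)$.

*Step 2: a decoder.* Let $\tau=C_2R/a\le\kappa/4$. Given a signed measure $z$, say that $v$ *fires* if $z(\psi_v)\ge\tau/2$. Let $G_v$ be the union of the sets of the firing children of $v$, and let $f_v=\nu(G_v)/\nu(C_v)$. Define
$$\Lambda_z(x)=\prod_{v:\,x\in C_v}\frac{1+\mathbf 1[x\in G_v]}{1+f_v}.$$
The factor of $v$ has $\nu$-average $1$ on $C_v$ and is constant on the set of each child. Integrating out the factors from the finest level upward gives $\nu(\Lambda_z)=1$ for every $z$.

Draw $x\sim\nu$ and let $z=Z_{x,\tau}+\tau(\delta_x-U)$. Apply (3) and Lemma 6.3(b) for each $x$, and then Jensen's inequality:
$$\mathbb E\ln\Lambda_z(x)\le\ln2+3m\tau+\ln\mathbb E\,\nu(\Lambda_Z)=\ln2+3m\tau.\tag{9}$$

*Step 3: the decoder succeeds.* Call $v$ *noisy* if $|Z_{x,\tau}(\psi_v)|\ge\tau/4$. By (6) and Markov's inequality, for every $x$ this has conditional probability at most $2\cdot384R/(a\tau)=1/16$. A node that is not noisy fires if $x\in C_v$, and does not fire if $\psi_v(x)=0$. We also have
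$$\ln\Lambda_z(x)\ge(\ln2)\cdot\#\{\text{firing non-root }v:\ x\in C_v\}-\sum_{v:\,x\in C_v}f_v .$$
The point $x$ lies in at most one root, so the count has expectation at least $\frac{15}{16}H-1$.

In the last sum, noisy children contribute in expectation at most
$$\frac1{16}\sum_v\ \sum_{w\text{ child of }v}\nu(C_w)\le\frac H{16}.$$
Every other firing child $w$ has $\psi_w(x)>0$, and there is at most one such node per level. By (8), these children contribute at most $64\sum_{i\ge1}8^{-4i}<1/63$ to each $f_v$. Therefore
$$\mathbb E\ln\Lambda_z(x)\ge(\ln2)\Big(\frac{15}{16}H-1\Big)-\frac H{16}-\frac H{63}\ge\frac H2-\ln2 .$$
Comparing with (9) gives $H\le3+6m\tau$. ∎

*Proof of Theorem 6.2.* It remains to bound $\Gamma$. If $(j,x)$ is not regular, then $g_j(x)\le g_{j+1}(x)/2$. So the regular pairs account for at least half of $\Phi_\nu(x)$. We split their contribution to $\nu(\Phi_\nu)$ into three parts.

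Pairs with $h_j(x)>1/12$ contribute at most $\sum_j\sqrt{12r_j}\lesssim\sqrt D$.

Pairs with $g_j(x)^2<a_0$ contribute at most
$$\sum_j\min\{\sqrt{a_0},\sqrt{3kr_j}\}\lesssim(1+\ln k)\sqrt{a_0}+\sqrt D\lesssim\sqrt{TmR}.$$

Every remaining pair has $x\in A_j(a)$ for some $a\in\{a_0,2a_0,4a_0,\dots\}$, and $a\lesssim mR$ by (7). By Lemma 6.4 their contribution is at most a constant times
$$\sum_a\sqrt a\,(1+mR/a)\lesssim\sqrt{mR}+mR/\sqrt{a_0}\lesssim\sqrt{TmR}.$$
Since $D\lesssim mR$, (5) gives $\Gamma\lesssim\sqrt{TmR}$. ∎

#### 6.1.2 The Empirical Term

Let $\hat S_M$ be the empirical distribution of $M$ samples from $S$.

**Lemma 6.5.** *$\mathbb E\|\hat S_{n_0}-S\|\lesssim\mathcal R_n(S)+D/n$.*

*Proof.* Let $M=\lfloor n/8\rfloor\le n_0$. By Jensen's inequality the expected empirical error is nonincreasing in the sample size, so it suffices to treat $\hat S_M$.

Draw $M$ pairs $(y_i,y_i')$ of independent samples from $S$, and put $\Delta_i=\delta_{y_i}-\delta_{y_i'}$. Let $N_y$ be the number of occurrences of $y$. While some $y$ occurs more than $nS(y)$ times, delete a pair containing it. Since $nS(y)\ge T$, the expected number of deletions is at most
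$$\sum_y\mathbb E\,(N_y-\lfloor nS(y)\rfloor)_+\le\sum_y\mathbb E\,2^{N_y-nS(y)}\le ke^{-0.4T}\le1 .$$

Condition on the pairs, and let $I$ index the survivors. For uniform signs $\sigma_i$, set
$$Q_\sigma=S+\frac1{2n}\sum_{i\in I}\sigma_i\Delta_i\in\mathcal N(S).$$
This is a sum of components $\frac1n(\delta_{y_i}+\delta_{y_i'})+\frac{\sigma_i}{2n}\Delta_i$, each of mass $2/n$, and a nonnegative remainder that does not depend on $\sigma$.

Generate $n$ samples from $Q_\sigma$ by first choosing their components. Let $I'\subseteq I$ index the components never chosen. The set $I'$ is independent of $\sigma$, and contains each $i\in I$ with probability $(1-2/n)^n\ge1/16$.

Given $I'$, the samples and the other signs, the signs in $I'$ are still uniform. For a symmetric random vector $V$ and a fixed $w$ we have $\mathbb E\|w+V\|\ge\mathbb E\|V\|$. Using this, and then Jensen's inequality over $I'$,
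$$\mathcal R_n(S)\ge\frac1{2n}\,\mathbb E\Big\|\sum_{i\in I'}\sigma_i\Delta_i\Big\|\ge\frac1{32n}\,\mathbb E\Big\|\sum_{i\in I}\sigma_i\Delta_i\Big\|.$$

Now average over the pairs. Restoring the deleted pairs changes the last expectation by at most $D$. Finally,
$$\mathbb E\Big\|\sum_{i\le M}\sigma_i\Delta_i\Big\|=\mathbb E\Big\|\sum_{i\le M}\Delta_i\Big\|\ge M\,\mathbb E\|\hat S_M-S\|$$
by symmetry and Jensen's inequality. ∎

### 6.2 Upper Bound

On the admissible set, the function $\nu\mapsto\max_x\Phi_\nu(x)$ is convex, is at least $\sqrt D$, and has Lipschitz constant $\mathrm{poly}(k)\sqrt D$. Projected subgradient descent therefore finds, in polynomial time, an admissible $\nu$ with value $\Gamma'\le2\Gamma$. This computation uses only $Y$. From now on $h_j$ and $g_j$ refer to this $\nu$.

Let $J$ be the least integer for which $4r_J$ is below the smallest positive distance in $Y$. For $0\le j\le J$, scan $Y$ in decreasing order of $h_j$. Add a point to $Y_j$ if it is more than $4r_j$ from all points already added. Each $x$ then has a representative $\pi_j(x)\in Y_j$ with
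$$d(x,\pi_j(x))\le4r_j\qquad\text{and}\qquad h_j(\pi_j(x))\ge h_j(x).$$
Note that $Y_J=Y$ and that $Y_0$ is a single point $o$. The *path* of $x$ is defined by $x_J=x$ and $x_j=\pi_j(x_{j+1})$.

> **Algorithm 2: TreeRelease** (run on the second block, after applying $\pi$)
> 1. For $1\le j\le J$ and $c\in Y_j$, let $M_{j,c}$ be the fraction of records $x$ with $x_j=c$.
> 2. Add independent Laplace noise of scale $6\Gamma'/(\varepsilon_0n_0\,g_j(c))$ to each $M_{j,c}$, obtaining $\tilde M_{j,c}$.
> 3. Form $\tilde z=\delta_o+\sum_{j,c}\tilde M_{j,c}(\delta_c-\delta_{\pi_{j-1}(c)})$.
> 4. By linear programming, return a distribution $Q$ on $Y$ that minimizes $\|Q-\tilde z\|$.

**Lemma 6.6.** *Algorithm 2 is $\varepsilon_0$-DP, and its output satisfies $\mathbb E\|Q-\hat S_{n_0}\|\lesssim\Gamma^2/m$.*

*Proof.* For $j<J$ we have $d(x,x_{j+1})\le4r_j/7$, so $B(x_{j+1},r_j)\supseteq B(x,r_{j+1})$. Hence $h_j(x_j)\ge h_{j+1}(x)$, and this also holds for $j=J$. It follows that
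$$\sum_jg_j(x_j)\le\sqrt8\sum_jg_{j+1}(x)\le3\Gamma'.$$
Replacing a record changes the frequencies on two paths, each by at most $1/n_0$. The privacy loss is therefore at most $\varepsilon_0$.

Without noise, the sum in step 3 telescopes to $\hat S_{n_0}$. Step 4 at most doubles the error, and $d(c,\pi_{j-1}(c))\le32r_j$. So
$$\mathbb E\|Q-\hat S_{n_0}\|\lesssim\frac{\Gamma'}m\sum_j\sum_{c\in Y_j}\sqrt{r_jh_j(c)}.\tag{10}$$

Fix $j$ and $c$, and let $w_i=\nu(B(c,r_j+\dots+r_{j+i}))$ for $i\ge0$. Take the first $i$ with $w_{i+1}\le32w_i$, so that $w_i\ge32^ih_j(c)$. Every $x$ in the ball defining $w_i$ has $h_{j+i+1}(x)\le w_{i+1}\le32w_i$. Thus
$$\int_{B(c,2r_j)}g_{j+i+1}\,d\nu\ \ge\ w_i\sqrt{\frac{8^{-i-1}r_j}{32w_i}}\ \ge\ \frac{2^i}{16}\sqrt{r_jh_j(c)}.$$
For fixed $j$ the balls $B(c,2r_j)$ are disjoint. The double sum in (10) is therefore at most
$$16\sum_{i\ge0}2^{-i}\sum_j\nu(g_{j+i+1})\le32\Gamma'.\qquad∎$$

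*Proof of Theorem 6.1.* Run Algorithm 1 and then Algorithm 2. They use disjoint blocks, so together they are $\varepsilon_0$-DP. By Lemmas 6.5 and 6.6,
$$\mathbb E\,W_1(P,Q)\lesssim W_1(P,S)+\mathcal R_n(S)+D/n+\Gamma^2/m .$$
By (4) and Theorem 6.2, each term is $\lesssim TR$. ∎

## 7 Lower Bounds on the Ratio

**Theorem 7.1.** *Let $\varepsilon\le1$, and suppose that an $\varepsilon$-DP algorithm has ratio $\alpha$ on the space in question.*

*(a) For every $K\ge1$ and $N\ge N_0(K)$ there is an $N$-point space on which $\alpha\gtrsim(\ln N)/K$, for all $p$ and all $n\le K(\ln N)/\varepsilon$.*

*(b) On the path $\{0,\dots,N-1\}$, we have $\alpha\gtrsim\min\{p,N\}$ for all $p$ and $n$.*

*(c) On the uniform metric with $N\ge4$ points, we have $\alpha\gtrsim\min\{\ln N,\sqrt{(\ln N)/\varepsilon}\}$ for $p=1$ and all $n\ge(\ln N)/\varepsilon$.*

We use a consequence of Selberg's theorem [Lub94, Section 4.4]. Let $\Sigma$ consist of the four matrices $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$. There is $c_0>0$ such that, for every prime $q$ and every subset $A$ of $G=SL_2(\mathbb Z/q)$,
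$$|\Sigma A\setminus A|\ge c_0|A|(1-|A|/|G|).\tag{11}$$

*Proof of (a).* Choose a prime $q\in[N^{1/5}/2,N^{1/5}]$, and put $s=\lceil6K\rceil$ and $\ell=\lfloor q^{1/s}\rfloor$. For large $N$ we have $q^{2s}\ge N^{2K}$ and $\ln\ell\gtrsim(\ln N)/K$.

*The space.* Let $\mathbb T$ be the group of $2\times s$ matrices over $\mathbb R/\mathbb Z$, and let $|w|$ be the largest distance from an entry of $w$ to $0$. Then $|\sigma w|\le2|w|$ for $\sigma\in\Sigma$.

Let $V$ and $L$ be the sets of matrices whose entries are multiples of $1/q$ and of $1/\ell$, respectively. The group $G$ acts on $V$ by left multiplication. Write $[w]$ for a fixed nearest point of $L$, so that $|[w]-w|\le1/(2\ell)$.

On the vertex set $G\times L$, join $(g,[gv])$ to $(\sigma g,[\sigma gv])$ for all $g\in G$, $\sigma\in\Sigma$ and $v\in V$. There are at most $q^3\ell^{2s}\le N$ vertices. Add isolated vertices to reach $N$, and use the graph distance capped at $N$. For $v\in V$, let $P_v$ be the law of $(g,[gv])$ with $g$ uniform in $G$.

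*The benchmark is bounded.* The support of $P_v$ carries a copy of the Cayley graph of $G$. By (11), adding its neighbors to a subset $A$ of the support multiplies the odds $P_v(A)/P_v(A^c)$ by at least $1+c_0$. Choose an absolute integer $r$ with $(1+c_0)^r\ge4$.

Passing from $P_v$ to $Q\in\mathcal N(P_v)$ multiplies these odds by at most $4$. So $Q(A)$ is at most the $P_v$-mass of the $r$-neighborhood of $A$. By the weighted form of Hall's theorem, $Q$ and $P_v$ have a coupling that moves no mass farther than $r$. The competitor that always outputs $P_v$ therefore shows that $\mathcal R_n(P_v)\le r$ for every $p$.

*The distributions are far apart.* Let $f_v(g,w)=\ln(1+\ell|w-gv|)$, with $f_v=0$ on the added vertices. Along an edge from $(g,w)$ to $(\sigma g,w')$ we have $|w'-\sigma w|\le2/\ell$, so
$$1+\ell|w'-\sigma gv|\le3(1+\ell|w-gv|).$$
Since $\Sigma$ is symmetric and $0\le f_v\le N$, the function $f_v$ is $(\ln3)$-Lipschitz. Also $P_v(f_v)\le\ln(3/2)$.

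Let $v'\ne v$. A nonzero column of $g(v'-v)$ is uniform over its $q^2-1$ possible values. Hence $|g(v'-v)|\ge1/4$ with probability at least $1/2$, and $P_{v'}(f_v)\ge\frac12\ln(\ell/4)$. For large $\ell$ this gives
$$W_p(P_v,P_{v'})\ge W_1(P_v,P_{v'})\ge\tfrac14\ln\ell .$$

*Packing* (as in [HT10]). Suppose $\alpha r<\frac18\ln\ell$. Then the balls of radius $\alpha r$ around the $q^{2s}$ distributions $P_v$ are disjoint. By group privacy, on any fixed dataset the output falls in each of them with probability at least $\frac34e^{-\varepsilon n}\ge\frac34N^{-K}$. These probabilities sum to more than $1$, a contradiction. ∎

*Proof of (b).* Let $w=1/(4n)$. Put $P(i)=w2^{-i}$ for $1\le i<N$, and place the remaining mass at $0$. The tails $t_i=P(\{x\ge i\})$ satisfy $2t_i\le t_{i-1}$.

Every $Q\in\mathcal N(P)$ therefore satisfies $t_{i+1}\le Q(\{x\ge i\})\le t_{i-1}$. The monotone coupling of $P$ and $Q$ moves at most $2w$ mass, each part by at most one step. Hence $\mathcal R_n(P)\le(2w)^{1/p}$.

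Since $\mathcal R_n(\delta_0)=0$, the algorithm outputs $\delta_0$ with probability at least $3/4$ on the all-zero dataset. On samples from $P$ it therefore outputs $\delta_0$ with probability at least $9/16$, which forces $W_p(\delta_0,P)\le\alpha(2w)^{1/p}$. With $i=\min\{\lfloor p\rfloor,N-1\}$ we have
$$W_p(\delta_0,P)\ge i(w2^{-i})^{1/p}\ge iw^{1/p}/2.$$
So $\alpha\ge i/4$. ∎

*Proof of (c).* Let $w=(\ln N)/(4\varepsilon n)$ and $P_j=(1-w)\delta_0+w\delta_j$ for $1\le j<N$. Adding Laplace noise to the frequency of $j$ and clipping to $[0,1]$ shows that
$$\mathcal R_n(P_j)\le\eta:=\sqrt{2w/n}+1/(\varepsilon n).$$

The $P_j$ are at mutual distance $w$. If $\alpha\eta<w/2$, the balls of radius $\alpha\eta$ around them are disjoint. By Lemma 3.1(a), on samples from $\delta_0$ the output falls in each ball with probability at least $\frac34N^{-1/2}$. This is impossible for $N\ge4$. Hence $\alpha\ge w/(2\eta)$, which gives the claim. ∎

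## References

- [ASZ21] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- [Boe25] M. Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615.
- [BSV22] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. arXiv:2204.09167.
- [DHS24] M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. arXiv:2406.11649.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
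- [FMST24] V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. NeurIPS 2024. arXiv:2406.19566.
- [GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. ICALP 2023.
- [GKK+24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
- [He26] Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624.
- [HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [HVZ23] Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT 2023.
- [KV18] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
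- [Lub94] A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser, 1994.
- [MP00] R. Mettu, C. G. Plaxton. The online median problem. FOCS 2000.
- [MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
- [MSU22] A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819.
- [Tal21] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
- [YFT25] J. Ye, V. Feldman, K. Talwar. Instance-optimality for private KL distribution estimation. 2025.
- [ZAYA26] R. Zare Moayedi, A. R. Asadi, M. H. Yassaee, G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363.

## A Proofs for Section 3

*Proof of Lemma 3.1.* (a) Change the law of one record at a time. Let $f(x)$ be the probability of a fixed output event when that record equals $x$. Privacy gives $\max f\le e^\varepsilon\min f$, so
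$$Q(f)-Q'(f)\le\tau(e^\varepsilon-1)Q'(f)\le2\varepsilon\tau\,Q'(f).$$
Multiplying over the $n$ records gives the claim.

(b) For $\varepsilon\le1$, use (a). Otherwise use data processing together with
$$\mathrm{KL}(Q\|Q')\le\sum_x(Q(x)-Q'(x))\ln\frac{Q(x)}{Q'(x)}\le2\tau\ln4\le3\tau.\qquad∎$$

*Proof of Lemma 3.2.* For $Q\in\mathcal N(P)$ let $Q^\circ=\frac78P+\frac18Q\in\mathcal N(P)$. Given $n'$ samples from $Q$, toss $n$ coins of bias $1/8$, conditioned on getting at most $n'$ heads. By Markov's inequality this event has probability at least $1/2$.

Fill the head positions with distinct input records and the other positions with fresh samples from $P$. Run the optimal $n$-sample competitor on the result. This procedure is $\varepsilon$-DP, and its expected distance from $Q^\circ$ is at most $2R$. Output $\hat Q\in\mathcal N(P)$ such that $\hat Q^\circ$ is nearest to the competitor's answer. Then $\mathbb E\,W_p(\hat Q^\circ,Q^\circ)\le4R$.

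For $t\in[0,1]$ let $Q_t=Q+t(\hat Q-Q)$. We have $Q_t\ge P/2\ge Q^\circ/4$. Replacing the part $Q^\circ/4$ of $Q_t$ by $\hat Q^\circ/4$ produces $Q_{t+1/32}$. Hence $W_p(Q_t,Q_{t+1/32})\le W_p(Q^\circ,\hat Q^\circ)$, and the triangle inequality gives $W_p(Q,\hat Q)\le32\,W_p(Q^\circ,\hat Q^\circ)$. ∎

*Proof of Lemma 3.3.* Given samples from $Q'\in\mathcal N(\pi P)$, replace each record $y$ by an independent draw from $P(\cdot\mid\pi^{-1}(y))$. Records outside the support of $\pi P$ are left unchanged. The new records follow a law $Q\in\mathcal N(P)$ with $\pi Q=Q'$. Since $Q\le2P$, we have $W_p(Q,Q')\le2\,\mathrm{cost}(\pi)$. Now run the optimal competitor for $P$. ∎

*Proof of Lemma 3.4.* Group the indices greedily, closing a group once its supports have total mass at least $1/4$. This yields at most five groups, each of mass at most $1/2$. Keep the group $I$ with the largest value of $\sum_{i\in I}\nu_i(F_i)$.

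Let $P_0\le2P$ be $P$ conditioned on the complement of the supports in this group. For $\sigma\in\{0,1\}^I$ put
$$Q_\sigma=P+\frac12\sum_{i\in I}\sigma_i\big(\nu_i-\nu_i(\mathcal X)P_0\big)\in\mathcal N(P).$$
Draw $\sigma$ uniformly, and run the optimal competitor on $n$ samples from $Q_\sigma$. Let $\hat Q$ be a member of $\mathcal N(P)$ nearest to its output, so that $\mathbb E\,W_p(\hat Q,Q_\sigma)\le2R$.

Flipping $\sigma_i$ changes $Q_\sigma(F_i)$ by $\nu_i(F_i)/2$. By Lemma 3.1(b), the two output laws have divergence at most $3/2$. So (2) gives
$$\mathbb E|\hat Q(F_i)-Q_\sigma(F_i)|\gtrsim\nu_i(F_i).$$

For any pair $x,y$, at most two of the differences $F_i(x)-F_i(y)$ are nonzero. Let $\Pi$ be an optimal coupling of $\hat Q$ and $Q_\sigma$. Both of its marginals are at most $2P$, so Hölder's inequality gives
$$\sum_{i\in I}|\hat Q(F_i)-Q_\sigma(F_i)|\le2\int d(x,y)\,(b(x)+b(y))\,d\Pi\le8\|b\|_{p'}W_p(\hat Q,Q_\sigma).$$
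Taking expectations completes the proof. ∎
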